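# A Sharp Threshold for Matching Neuronal Variances with Private Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-response descriptions of spiking networks give each neuron a private noise source whose strength is fitted to the neuronal variances. The fit can return negative strengths although the network is stable. Here we determine when this happens in large dense networks with independent weights. We assume comparable weight variances, bounded moments, the same total weight variance onto every neuron, and a low-rank mean of the kind found in inhibition-dominated networks. The bulk spectral radius $r$ may be as large as $1-r^2=N^{-1/2+\delta}$ allows. We prove that nonnegative noise can equalize the variances up to the sharp threshold $N_{\rm eff}(1-r^2)^4\sim4\ln N$, where $N_{\rm eff}$ is an explicit effective network size, and that the transition follows a Gumbel law. For $1-r^2\le N^{-1/4-\delta}$, no nonnegative noise gives a smaller relative spread of variances than uniform noise, to leading order. Within this model, equal variances therefore require the dimension of activity to be at least $(2-o(1))\sqrt{N_{\rm eff}\ln N}$.

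## I. Introduction

Covariances in recurrent networks are commonly computed in linear response [2–4]. For $N$ neurons with effective connectivity $W$, the time-lag integrated covariance matrix is

$$
C=H\,\mathrm{diag}(d)\,H^{T},\qquad H=(1-W)^{-1}, \tag{1}
$$

where $d_i$ is the strength of the noise private to neuron $i$. Layer, Helias, and Dahmen [1] fix these strengths by requiring $C_{ii}$ to equal the variance $a_i$ of the corresponding spiking neuron. This is the linear system

$$
Bd=a,\qquad B_{ij}=H_{ij}^2 . \tag{2}
$$

Their disorder-averaged theory replaces its solution by $(1-S)a$, where $S$ is the matrix of weight variances. For unit variances in their network, this gives $1-r^2$, which is positive throughout the stable regime. Yet they report in an appendix that the exact solution can have negative entries at large $r$.

We ask how close to instability a network can be if private noise is to give all its neurons the same variance. The answer is a distance $1-r^2$ of order $(\ln N/N)^{1/4}$, much larger than the scale $N^{-1/2}$ on which stability is lost. At larger distances, tuning the noise removes all differences between variances. At distances smaller by any power of $N$, it removes a vanishing fraction of them.

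Previous studies take the noise as given and compute the width of the covariance distribution [5], the spectrum and dimension of $C$ [6], or the near-critical spectrum of equal-time covariances [7]. The closest work on positivity concerns linear systems with independent random coefficients [8,9]. In particular, Bizeul and Najim [8] obtain a threshold from the minimum of $N$ nearly independent Gaussian variables, a mechanism that reappears here. The coefficients in Eq. (2), however, are dependent entries of a nearly singular inverse, and their off-diagonal row sums diverge. Our main step is an operator-norm estimate for $B$, which we obtain by inserting the synapses one at a time. To our knowledge, neither this estimate nor the threshold has been derived before.

Section II specifies the model. Section III derives the mean and the fluctuations of the noise strengths, the limits of noise tuning, and the threshold. Section IV discusses their scope. The lemmas are proved in the Appendix.

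## II. Background: Linear response of heterogeneous networks

*Model.* Write $W=M+X$, with deterministic mean $M$, and let $\mathbf 1$ be the vector of ones. We make three assumptions, with constants independent of $N$.

- **(A1)** The $X_{ij}$ are real, independent, and centered. Their variances satisfy $S_{ij}\asymp1/N$, and each moment of $\sqrt N|X_{ij}|$ is uniformly bounded.
- **(A2)** $S\mathbf 1=r^2\mathbf 1$, and $\epsilon:=1-r^2\ge N^{-1/2+\delta}$ for a fixed $\delta>0$.
- **(A3)** $(1-M)^{-1}=1+UV^T$, where $U$ and $V$ have a bounded number of columns and entries $O(N^{-1/2})$.

Assumption (A3) makes precise the approximation $(1-M)^{-1}\approx1$ of Ref. [1]. It includes $M=0$. It also includes the inhibition-dominated mean $M=\mathbf 1m^T$ with $m_j=O(N^{-1/2})$ and $-m^T\mathbf 1\asymp\sqrt N$, for which $(1-M)^{-1}=1+\mathbf 1m^T/(1-m^T\mathbf 1)$.

Let $p$ be the left Perron vector of $S$, normalized by $p^T\mathbf 1=1$. Then $p_j\asymp1/N$. We define

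$$
N_{\rm eff}=\frac1{\sum_jp_j^2},\qquad \sigma=\sqrt{\frac{2}{N_{\rm eff}\,\epsilon^2}} . \tag{3}
$$

*Notation.* We use $\circ$ for entrywise products, $D_u=\mathrm{diag}(u)$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. An event has overwhelming probability if it fails with probability $O(N^{-D})$ for every $D$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^\xi y$ with overwhelming probability for every $\xi>0$, uniformly in all indices. The letter $c$ denotes a positive constant that may change. All errors are expressed through

$$
\psi_k=(N\epsilon^k)^{-1/2},\qquad \psi_{k+1}=\epsilon^{-1/2}\psi_k . \tag{4}
$$

In particular, $\sigma\asymp\psi_2\le N^{-\delta}$.

Set $A=1-S$, $\Pi=\mathbf 1p^T$, $P=1-\Pi$, and $T=P+\sqrt\epsilon\,\Pi$. These matrices commute. The stochastic matrix $S/r^2$ has entries of order $1/N$, so its powers converge geometrically to $\Pi$ by Doeblin's bound. Hence $A^{-1}P$ is the identity plus a matrix with entries $O(1/N)$.

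If $x,x'$ are distinct rows, or distinct columns, of $X$, and $u,Q$ are independent of them, the standard large-deviation bounds [10] read

$$
|u^Tx|\prec\frac{\|u\|}{\sqrt N},\qquad |x^TQx-\mathbb E_x\,x^TQx|+|x^TQx'|\prec\frac{\|Q\|_F}{N}. \tag{5}
$$

*Resolvent estimates.* For the centered network, define

$$
G=(1-X)^{-1},\quad \Sigma=GG^T,\quad L=G^{\circ2},\quad E=L-A^{-1},\quad K=\Sigma^{\circ2},\quad K'=(G^TG)^{\circ2}.
$$

In Appendices A and B we deduce the following from the local law of Alt, Erdős, and Krüger [11].

**Lemma 1.** *For deterministic unit vectors $u,v$,*

$$
\|G\|\prec\epsilon^{-3/2},\qquad |u^T(G-1)v|\prec\psi_1 . \tag{6}
$$

*There is a constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and deterministic $w$ with $\|w\|_\infty\le1$,*

$$
|\Sigma_{ij}-\delta_{ij}/\epsilon|+\|Ew\|_\infty+\|E^Tw\|_\infty\prec\psi_4,\qquad N^{-1}|w^TE\mathbf 1|\prec\psi_2\psi_4, \tag{7}
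$$

$$
\|\Sigma\|_F=N\|p\|\,\epsilon^{-2}\left[1+O_\prec(\epsilon+\psi_2^2)\right]. \tag{8}
$$

By Eq. (6), the rows and columns of $G$, $\Sigma$, and $L-1$ have norms $O_\prec(\epsilon^{-1/2})$, $O_\prec(\epsilon^{-2})$, and $O_\prec(\psi_2)$, respectively. Row and column sums then give

$$
\|L\|\prec\epsilon^{-1},\qquad \|K\|+\|K'\|\prec\epsilon^{-4}. \tag{9}
$$

## III. Statistical description of noise strengths

Assumptions (A1)–(A3) are in force throughout.

### A. Mean of noise strengths

The identities

$$
u^TK'u=\|GD_uG^T\|_F^2,\qquad u^TKu=\|G^TD_uG\|_F^2
$$

show that $K'$ measures how strongly covariances respond to a change $u$ of the noise. Near instability, the bound (9) improves once a single direction is projected out (Appendix C).

**Lemma 2.** *With $\kappa=\epsilon^{-3}+\psi_6^2=\epsilon^{-4}(\epsilon+\psi_2^2)$,*

$$
\|PKP^T\|+\|P^TK'P\|\prec\kappa .
$$

This gain controls the entrywise square of $G$ (Appendix D).

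**Lemma 3.** *If $\epsilon\ge N^{-1/3+\delta}$, then $\|TET\|\prec\psi_3$.*

Together they justify the averaged noise strength of Ref. [1] for individual neurons in individual networks.

**Theorem 1.** *Let $\epsilon\ge N^{-1/3+\delta}$. With overwhelming probability $B$ is invertible. For every deterministic $a$ with $\|a\|_\infty\le1$,*

$$
\|B^{-1}-(1-S)\|\prec\psi_3,\qquad \|B^{-1}a-(1-S)a\|_\infty\prec\psi_3 .
$$

*For $d=B^{-1}\mathbf 1$, whatever the signs of its entries, $\|C-\epsilon\Sigma\|_F\prec\psi_3\sqrt N/\epsilon$.*

The proof removes the random inputs of a few neurons, solves Eq. (2) without them, and then restores them.

*Cavity networks.* Let $I$ be a set of neurons of fixed size, possibly empty, and let $x_i^T$ be row $i$ of $X$. A superscript $I$ indicates that these rows are set to zero for $i\in I$. The Woodbury identity gives

$$
G^I=G-G_{\cdot I}Y,\qquad Y=(G_{II})^{-1}(G-1)_{I\cdot}=X_{I\cdot}G^I . \tag{10}
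$$

Thus $G^I$ also satisfies Eq. (6). Since $M=U(1+V^TU)^{-1}V^T$, the same identity gives

$$
H^I=G^I+G^IU\left[1-V^T(G^I-1)U\right]^{-1}V^TG^I . \tag{11}
$$

Consequently, with a bounded number of terms,

$$
H^I=G+\sum\alpha\beta^T,\qquad |\alpha_j|\prec\psi_1+1_{\{j\in I\}},\qquad |\beta_j|\prec\psi_1 . \tag{12}
$$

Now square Eq. (12) entrywise. The terms $D_\alpha GD_\beta$ have norm $O_\prec(\psi_1^2\|G\|+\psi_2)$, and products of two rank-one terms have norm $O_\prec(\psi_2)$. Hence $\|B^I-L\|\prec\psi_2$.

The matrix $TA^{-1}T=A^{-1}P+\Pi$ has the bounded inverse $AP+\Pi$. Lemma 3 and a Neumann series for $TB^IT$ therefore yield

$$
(B^I)^{-1}=A+TRT,\qquad \|R\|\prec\psi_3 . \tag{13}
$$

Let $d^I=(B^I)^{-1}a$, and let $C^I$ be the corresponding matrix (1), whose diagonal is $a$. By Eq. (13), $d^I=Tw$ with $\|w\|\prec\sqrt N$. For $a=\mathbf 1$ we have more precisely $d^I=\epsilon\mathbf 1+Tw'$ with $\|w'\|\prec\psi_3\sqrt{N\epsilon}=\epsilon^{-1}$.

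Lemma 2 and Eq. (9) give $\|T^TK'T\|\prec\epsilon^{-3}$. The rank-one terms in Eq. (12) contribute $O_\prec(\epsilon^{-1/2}\|G\|\psi_1\|d^I\|)=O_\prec(\epsilon^{-5/2})$ to $C^I$ in Frobenius norm. It follows that

$$
\|C^I\|_F\prec\sqrt N\epsilon^{-3/2},\qquad\text{and for }a=\mathbf 1,\qquad \|C^I-\epsilon\Sigma\|_F\prec\epsilon^{-5/2}=\psi_3\sqrt N/\epsilon . \tag{14}
$$

For $I=\emptyset$, Eqs. (13) and (14) prove the first and last estimates of Theorem 1.

*Restoring the inputs.* Put $\gamma=\epsilon^{-3/2}$ in general and $\gamma=\epsilon^{-1}$ for $a=\mathbf 1$, so that $\|C^I\|_F\prec\gamma\sqrt N$.

For $i\in I$, row $i$ of $G^I$ is $e_i^T$. By Eq. (11), row $i$ of $H^I$ differs from it by entries $O_\prec(N^{-1/2}\psi_1)$. Since $\|d^I\|\prec\sqrt N$, we obtain

$$
d_i^I=a_i+O_\prec(\psi_1),\qquad \|C^Ie_i\|\prec\epsilon^{-1/2}.
$$

The resolvent identity $H=(1+\sum_{i\in I}He_ix_i^T)H^I$ implies $Bd^I=a+b$, where

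$$
b_j=2\sum_{i\in I}H_{ji}(C^Ix_i)_j+\sum_{i,l\in I}H_{ji}H_{jl}\,x_i^TC^Ix_l .
$$

The matrix $C^I$ is independent of the removed rows. Equation (5) therefore gives

$$
\|C^Ix_i\|\prec\gamma,\qquad x_i^TC^Ix_l=\delta_{il}(Sa)_i+O_\prec(\psi_3). \tag{15}
$$

Split $b=b'+b''$ into its parts on and off $I$. Then $b_i'=x_i^TC^Ix_i+O_\prec(\psi_1)$ and $\|b''\|\prec\psi_1\gamma$. The vector $z=d^I-d-b'$ solves

$$
Bz=b''-(B-1)b' .
$$

The entries of $B-1$ are $O_\prec(\psi_1)$, and its rows and columns have norm $O_\prec(\psi_2)$. Since $\|B^{-1}\|\prec1$, we get $\|z\|\prec\psi_1\gamma$. For $i\in I$, the same equation reads $z_i=-[(B-1)(b'+z)]_i$. Hence

$$
d_i=a_i-x_i^TC^Ix_i+O_\prec(\psi_1+\psi_1\psi_2\gamma),\qquad i\in I. \tag{16}
$$

Because $\psi_1\psi_2\gamma\le\psi_3^2$, Eqs. (15) and (16) complete the proof of Theorem 1. ∎

### B. Fluctuations of noise strengths

Equation (16) says that private noise supplies the part of the variance that recurrent input leaves over. The recurrent part is a quadratic form, and it is nearly Gaussian (Appendix E).

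**Lemma 4.** *Let $\epsilon\le N^{-\delta}$. Suppose that the symmetric matrix $\Gamma$ depends only on the rows outside $I$, that $\max_j|\Gamma_{jj}|\prec1$, and that $\|\Gamma-\epsilon\Sigma\|_F\prec N^{-c}\sqrt N/\epsilon$. Then, for some $c'>0$, there are independent standard Gaussians $Z_i$ on an extended probability space such that*

$$
x_i^T\Gamma x_i=\sum_jS_{ij}\Gamma_{jj}+\sigma\left[Z_i+O_\prec(N^{-c'})\right],\qquad i\in I .
$$

**Theorem 2.** *Let $N^{-1/3+\delta}\le\epsilon\le N^{-\delta}$ and $d=B^{-1}\mathbf 1$. Uniformly over sets $I$ of fixed size, there is a coupling with independent standard Gaussians such that*

$$
d_i=\epsilon-\sigma\left[Z_i+O_\prec(N^{-c})\right],\qquad i\in I . \tag{17}
$$

*The fraction of negative strengths is $\Phi(-\epsilon/\sigma)+o(1)$ in probability, where $\Phi$ is the standard normal distribution function.*

*Proof.* By Eq. (14), Lemma 4 applies to $\Gamma=C^I$, for which $\sum_jS_{ij}\Gamma_{jj}=r^2$. The error in Eq. (16) is $\psi_2(\sqrt\epsilon+\psi_3)\lesssim N^{-c}\sigma$. This proves Eq. (17). The cases $|I|=1,2$ and Chebyshev's inequality give the last statement. ∎

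### C. Limits of noise tuning

When $\sigma\gg\epsilon$, exact matching requires negative noise. One might still hope to make the variances more alike. For a vector $a$ with mean $\bar a>0$, define its relative spread by

$$
\mathrm{spr}(a)=\frac{\|a-\bar a\mathbf 1\|}{\sqrt N\,\bar a}.
$$

**Theorem 3.** *Let $N^{-1/2+\delta}\le\epsilon\le N^{-1/4-\delta}$. Then, in probability,*

$$
\frac1\sigma\min_{d\ge0,\ d\ne0}\mathrm{spr}(Bd)\to1,\qquad \frac1\sigma\,\mathrm{spr}(B\mathbf 1)\to1 .
$$

The minimizing noise may depend on every synaptic weight, and it still does no better than uniform noise. The proof shows that every noise source preferentially drives the neurons that are already the most variable. It does not require $B$ to be invertible.

*Spread under uniform noise.* Let $v=L\mathbf 1$ be the diagonal of $\Sigma$, and let $y=v-\bar v\mathbf 1$. By Eq. (7), $\|y\|_\infty\prec\psi_4$ and $\bar v=\epsilon^{-1}+O_\prec(\psi_2\psi_4)$. Equation (10) gives $G_{I\cdot}=1_{I\cdot}+G_{II}Y$, so

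$$
v_i=1+x_i^T\Sigma^Ix_i+O_\prec(\psi_3),\qquad i\in I .
$$

The difference $\Sigma^I-\Sigma$ has bounded rank and norm $O_\prec(\epsilon^{-5/2})$. Lemma 4 therefore applies to $\epsilon\Sigma^I$, and Eq. (7) gives $\sum_jS_{ij}\Sigma^I_{jj}=r^2/\epsilon+O_\prec(\psi_2\psi_4)$. Since $1+r^2/\epsilon=1/\epsilon$, we obtain

$$
\epsilon y_i=\sigma\left[Z_i+O_\prec(N^{-c})\right].
$$

We use this for $|I|=1,2$ and apply Chebyshev's inequality on the overwhelming event $\|y\|_\infty\le N\psi_4$. This yields, in probability,

$$
\frac{\epsilon\|y\|}{\sigma\sqrt N}\to1 . \tag{18}
$$

*Effect of a single source.* We next compute $w=L^Ty$. Fix $j$, let $x$ be column $j$ of $X$, and mark by a tilde the quantities obtained when this column is set to zero. The transpose of Eq. (10) reads

$$
\tilde G=G-\alpha e_j^TG,\qquad \alpha=\tilde Gx=(G-1)e_j/G_{jj},\qquad \|\alpha\|_\infty\prec\psi_1 .
$$

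Thus $\tilde v_i-v_i=-2\alpha_i\Sigma_{ij}+\alpha_i^2\Sigma_{jj}$. It follows that $\tilde y_i-y_i$ is $O_\prec(\psi_1\psi_4)$ for $i\ne j$ and $O_\prec(\psi_4)$ for $i=j$. Therefore

$$
\|L^T\tilde y-w\|_\infty\prec\psi_4+\psi_3\psi_4 .
$$

The matrix $Q=\tilde G^TD_{\tilde y}\tilde G$ is independent of $x$. From $Ge_j=e_j+G_{jj}\alpha$ we get

$$
(L^T\tilde y)_j=x^TQx+O_\prec(\psi_4+\psi_3\psi_4).
$$

Moreover, $Q-G^TD_{\tilde y}G$ has rank at most two and norm $O_\prec(\epsilon^{-5/2}\psi_4)$. The diagonal of $G^TD_{\tilde y}G$ is $L^T\tilde y$, and Lemma 2 bounds its Frobenius norm because $\mathbf 1^T\tilde y=0$. Hence

$$
\mathbb E_x\,x^TQx=(S^TL^T\tilde y)_j+O_\prec(\psi_1\psi_4^2),\qquad N^{-1}\|Q\|_F\prec(\sqrt\epsilon+\psi_2)\psi_4^2 .
$$

In the present range $\psi_4\ge N^{2\delta}$, so all these errors are $O_\prec(N^{-c}\psi_4^2)$. Equation (5) now gives $\|A^Tw\|_\infty\prec N^{-c}\psi_4^2$. Applying $(A^{-1}P)^T$ and using $\mathbf 1^Tw=v^Ty=\|y\|^2$, we find

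$$
(L^Ty)_j=\|y\|^2p_j+O_\prec(N^{-c}\psi_4^2). \tag{19}
$$

By Eq. (18), the first term is of order $\psi_4^2$ with probability tending to one.

*Arbitrary nonnegative noise.* By Eq. (12) with $I=\emptyset$, the absolute row and column sums of $B-L$ are $O_\prec(\psi_3)$. Equations (7) and (19) thus imply, simultaneously for all $j$ and with probability tending to one,

$$
(B^Ty)_j=[1+o(1)]\,\|y\|^2p_j,\qquad (B^T\mathbf 1)_j=[1+o(1)]\,Np_j/\epsilon .
$$

For $d\ge0$ and $a=Bd$, summing these relations against $d$ gives $y^Ta=[1+o(1)]\,\epsilon\|y\|^2\bar a$. Since $y^T\mathbf 1=0$, the Cauchy–Schwarz inequality yields

$$
\mathrm{spr}(a)\ge[1-o(1)]\,\epsilon\|y\|/\sqrt N .
$$

Uniform noise attains this value, because $B\mathbf 1=v+O_\prec(\psi_3)$ entrywise. Equation (18) completes the proof of Theorem 3. ∎

### D. Threshold

**Theorem 4.** *Uniformly for $\epsilon\ge N^{-1/2+\delta}$,*

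$$
\Pr\left(Bd=\mathbf 1\text{ for some }d\ge0\right)=\exp\!\left[-N\,\Phi\!\left(-\epsilon^2\sqrt{N_{\rm eff}/2}\right)\right]+o(1). \tag{20}
$$

*In particular, this probability tends to $\exp(-e^{-u})$ if*

$$
N_{\rm eff}(1-r^2)^4=4\ln N-2\ln(4\pi\ln N)+4u+o(1). \tag{21}
$$

*Proof.* For $\epsilon\ge N^{-1/6}$, Theorem 1 gives $d_i=\epsilon+O_\prec(N^{-1/4})$, and both sides of Eq. (20) tend to one. For $\epsilon\le N^{-3/10}$, Theorem 3 excludes zero spread, and both sides tend to zero.

In between, Theorem 2 applies. Fix $\mu>0$ and choose $s$ with $N\Phi(-s)=\mu$. Since $s\sim\sqrt{2\ln N}$, a shift of $s$ by a negative power of $N$ changes $\Phi(-s)$ by a factor $1+o(1)$. The coupling (17) fails with probability smaller than any power of $N$. Hence any $k$ given neurons all satisfy $d_i<\epsilon-\sigma s$ with probability $[1+o(1)](\mu/N)^k$.

The number of such neurons therefore has factorial moments tending to $\mu^k$, and it converges to a Poisson variable with mean $\mu$. Thus

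$$
\Pr(\min_id_i\ge\epsilon-\sigma s)\to e^{-\mu}.
$$

Monotonicity in $s$ makes this convergence uniform in $\mu$, and $s=\epsilon/\sigma$ gives Eq. (20). Equation (21) follows from $\Phi(-s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$. ∎

The threshold restricts the dimension of activity, measured by the participation ratio $\dim C=(\operatorname{tr}C)^2/\operatorname{tr}C^2$.

**Corollary.** *Fix $\eta\in(0,1)$. With probability tending to one, uniformly for $\epsilon\ge N^{-1/2+\delta}$, every nonzero $d\ge0$ that produces equal variances has*

$$
\dim C\ge(2-\eta)\sqrt{N_{\rm eff}\ln N}.
$$

*The constant 2 cannot be increased.*

*Proof.* Rescale the variances to one. If $N_{\rm eff}\epsilon^4\le(4-\eta)\ln N$, Theorem 4 shows that such a $d$ exists with vanishing probability. Otherwise, Theorem 1 and Eq. (8) give $\dim C=[1+o(1)]N_{\rm eff}\epsilon^2$ for $\epsilon\le N^{-1/6}$. For larger $\epsilon$, the bound $\|C\|_F\prec\sqrt N/\epsilon$ gives $\dim C\ge N^{2/3-o(1)}$. The choice $N_{\rm eff}\epsilon^4=4\ln N$ is feasible by Eq. (20) and attains the constant. ∎

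### E. Application to excitatory-inhibitory networks

If $S_{ij}$ equals $S_{\rm E}$ or $S_{\rm I}$ according to the type of the sending neuron, then

$$
N_{\rm eff}=\frac{(N_{\rm E}S_{\rm E}+N_{\rm I}S_{\rm I})^2}{N_{\rm E}S_{\rm E}^2+N_{\rm I}S_{\rm I}^2}.
$$

A small population with strong synapses reduces $N_{\rm eff}$ and moves the threshold away from instability.

The network of Ref. [1] has 8000 excitatory and 2000 inhibitory neurons, with inhibitory synapses six times stronger. Taking $S_{\rm I}/S_{\rm E}\approx36$ gives $N_{\rm eff}\approx2460$. The right-hand side of Eq. (20) then equals $1/2$ at $r\approx0.82$. At $r=0.9$, the limiting formula of Theorem 2 gives about 10% negative strengths.

These values agree qualitatively with the observation in Ref. [1]. They are leading-order evaluations at a size where $\epsilon$ is not very small, and we have not tested them in simulations.

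## IV. Discussion

We have shown that fitting private noise to neuronal variances has its own transition inside the stable regime. Negative strengths arise already in the linear model with identical target variances. Their appearance therefore does not by itself indicate bursting or inaccurate single-neuron statistics. Within (A1)–(A3), the limiting law depends on the connectivity only through $N$, $r$, and $N_{\rm eff}$.

Layer, Helias, and Dahmen found that their covariance statistics remain accurate when the fitted noise is unphysical. Theorems 1 and 2 establish such a regime for the linear model. For $N^{-1/3+\delta}\le\epsilon\le N^{-1/4-\delta}$, asymptotically half of the fitted strengths are negative. The resulting matrix $C$ nevertheless agrees with $\epsilon\Sigma$ up to a vanishing relative Frobenius error.

With uniform noise, the dimension of a homogeneous network is about $N(1-r^2)^2$ [6], so approaching instability is a way to produce low-dimensional activity. The corollary shows that this mechanism has a cost. Below a dimension of order $\sqrt{N\ln N}$, the neurons must have unequal variances, however their private noise is tuned.

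Our proofs concern Eq. (1) with independent weights and a fixed connection probability. They do not cover fixed indegrees, as used in the simulations of Ref. [1], correlated weights, or the accuracy of linear response for spiking neurons. We have not shown that the exponent $1/3$ in Theorems 1 and 2 is optimal, nor determined the minimal spread immediately beyond the threshold.

## Appendix

### A. Consequences of the local law

*Cited result.* Let $X$ be real or complex and otherwise satisfy (A1). Suppose that $S$ has spectral radius $1-\epsilon$, with $N^{-1/2+\delta}\le\epsilon\le\epsilon_0$. Constant row sums are not needed here. For $\zeta=\eta^2>0$, let $\alpha,\beta$ be the unique positive solution of

$$
(1-S^T)\alpha=\mathbf 1-\zeta\,\alpha\circ q,\qquad (1-S)\beta=\mathbf 1-\zeta\,\beta\circ q,\qquad q=(\mathbf 1+S^T\alpha)\circ(\mathbf 1+S\beta). \tag{22}
$$

This is Eq. (2.3) of Ref. [11] with $v_1=\eta\alpha$ and $v_2=\eta\beta$. Put $\Sigma(\zeta)=[(1-X)^*(1-X)+\zeta]^{-1}$.

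After rescaling, Theorem 5.2 of Ref. [11] gives the following for $N^c\epsilon^{1/6}N^{-2/3}\le\eta\lesssim N^{-\gamma}\epsilon^{3/2}$, with fixed $c,\gamma>0$. For deterministic unit vectors $u,v$ and $\|w\|_\infty\le1$,

$$
\eta\left|u^*[\Sigma(\zeta)-D_\beta]v\right|+\left|u^*[\Sigma(\zeta)(1-X)^*-(1+\zeta D_q)^{-1}]v\right|\prec\sqrt{\bar\beta/N}+\frac1{N\eta}, \tag{23}
$$

$$
\left|\operatorname{tr}D_w[\Sigma(\zeta)-D_\beta]\right|\prec N^{-\gamma/4}/\zeta . \tag{24}
$$

Here $\bar\beta$ is the mean of $\beta$, and Eq. (24) is a weakened form of their improved bound outside the spectrum. We use these estimates at fixed multiples of $\zeta_0=N^{-2\gamma}\epsilon^3$, with $0<\gamma\le\delta$.

*Deterministic solution.* The Perron vectors of $S$ have comparable entries. Hence $A^{-1}\mathbf 1$ and $A^{-T}\mathbf 1$ have entries of order $1/\epsilon$. For complex $|\zeta|\le c\epsilon^3$, Eq. (22) defines a contraction on a sup-norm ball about these vectors, with radius a small multiple of $1/\epsilon$. Indeed, its displacement is $O(|\zeta|\epsilon^{-4})$ and its Lipschitz constant is $O(|\zeta|\epsilon^{-3})$.

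The solution is therefore analytic and $O(1/\epsilon)$ on this disk. In particular, the right-hand side of Eq. (23) is $O(\psi_1)$.

*Norm bound.* For $\lambda\ge0$ and fixed $m$,

$$
\sum_{l=1}^m(-1)^{l-1}\binom{m-1}{l-1}\frac{\zeta_0}{\lambda+l\zeta_0}=(m-1)!\prod_{l=1}^m\frac{\zeta_0}{\lambda+l\zeta_0}.
$$

Sum this identity over the eigenvalues of $(1-X)^*(1-X)$. By Eq. (24) and Cauchy's estimates for $\beta$, the sum is $O(N^{1-2\gamma m})+O_\prec(N^{-\gamma/4})$, which tends to zero for large $m$. All summands are positive, and an eigenvalue below $\zeta_0$ would contribute a constant. Since $\gamma$ is arbitrarily small, $\|G\|\prec\epsilon^{-3/2}$.

*Extrapolation to zero.* The differences inside the absolute values in Eqs. (23) and (24) are now analytic and polynomially bounded on $|\zeta|\le N^{-\gamma}\epsilon^3$. Interpolate them at $\zeta_0,\dots,m\zeta_0$. Their values at zero, and $\zeta_0$ times their derivatives there, are fixed linear combinations of the interpolated values, up to $N^{O(1)-\gamma m}$. Taking $\gamma$ small and $m$ large proves Eq. (6) and

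$$
|\Sigma_{ij}-\delta_{ij}\beta_i(0)|\prec\psi_4,\qquad |\operatorname{tr}D_w(\Sigma-D_{\beta(0)})|\prec\epsilon^{-3},\qquad |\operatorname{tr}\Sigma^2+\mathbf 1^T\beta'(0)|\prec\epsilon^{-6}.
$$

Applying the first estimate to $D_w^{-1/2}XD_w^{1/2}$, for $w\in[1,2]^N$, bounds $Ew$. Linearity gives general $w$, and transposition gives $E^Tw$. Under (A2), $\beta(0)=\mathbf 1/\epsilon$, which proves Eq. (7).

Differentiating Eq. (22) gives $-\mathbf 1^T\beta'(0)=\epsilon^{-2}\|A^{-T}\mathbf 1\|^2$. Since $A^{-T}\mathbf 1=Np/\epsilon+O(1)$ entrywise, Eq. (8) follows.

*Away from instability.* Let $\epsilon\ge\epsilon_0$, and choose a small constant $\tau$ with $r(1+\tau)<1$. The norm bound for $X/z$, applied on a fine grid, gives $\|(z-X)^{-1}\|\prec1$ on the circle $|z|=r(1+\tau)$. With overwhelming probability no eigenvalue lies outside this circle [11, Remark 2.2]. The maximum principle gives $\|G\|\prec1$. The second part of Eq. (6) in this regime is proved at the end of Appendix B.

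### B. Inserting synapses one at a time

Following resolvents along a matrix martingale is an established method, used for non-Gaussian entries by von Soosten and Warzel [12]. We use a jump process and follow entrywise squares.

*The process.* Give each pair $(m,n)$ an independent exponential time $\tau_{mn}$ of mean one, and set $X_{mn}(t)=X_{mn}1_{\{\tau_{mn}\le t\}}$. The variance matrix and the distance from instability become

$$
S_t=(1-e^{-t})S,\qquad \epsilon_t=\epsilon+r^2e^{-t}.
$$

At $t_*=\ln^2N$ we have $X(t_*)=X$ with overwhelming probability, and $S_{t_*}-S$ is smaller than any power of $N$. In Appendices B–D, the matrices $G,\Sigma,L,K,K',E$, the matrix $A=1-S_t$, and the scalars $\epsilon,\psi_k,\kappa$ refer to the current time. The quantities $S$, $r$, and $P$ stay fixed. Note that $e^{-t}\lesssim\epsilon$, and that integration over time costs only a factor $t_*\prec1$.

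For $t$ below a small constant, $\|X(t)\|\le O(\sqrt t)+o(1)\le1/2$ with overwhelming probability, by truncation and the norm bound for independent entries [13]. At later times, Appendix A applies. Its estimates hold simultaneously for all $t$: on a grid of mesh $N^{-D}$, every value of $X(t)$ is attained except with probability $O(N^{4-D})$. Below we stop the process when an established bound fails by a factor $N^\xi$, with $\xi$ arbitrarily small.

*Jumps.* When $(m,n)$ is inserted with weight $x$,

$$
\Delta G=h\,g\tilde g^T,\qquad g=Ge_m,\quad \tilde g=G^Te_n,\quad h=\frac{x}{1-xG_{nm}} .
$$

In the definition of $h$, truncate $x$ at $N^{-1/2+\xi}$. With overwhelming probability this changes no jump, and it changes the moments of $x$ by less than any power of $N$. Define

$$
\Lambda_{mn}=1_{\{\tau_{mn}\ge t\}}\,\mathbb E_xh^2,\qquad \Xi=\Lambda-e^{-t}S .
$$

We have $\mathbb E_xh^2=S_{mn}[1+O_\prec(N^{-1/2})]$. The scalar and matrix Bernstein inequalities for the independent indicators give

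$$
\|\Xi\|+\|\Xi\mathbf 1\|_\infty+\|\Xi^T\mathbf 1\|_\infty\prec\sqrt{\epsilon/N}=\epsilon\psi_1 . \tag{25}
$$

Thus $\Lambda$ has entries $O(1/N)$ and row and column sums $O(\epsilon)$. It follows that

$$
\max_{i,j}\left[(\Lambda L)_{ij}+(L\Lambda)_{ij}\right]\prec N^{-1},\qquad \sum_{m,n}\Lambda_{mn}G_{nm}^2\prec1 . \tag{26}
$$

Here we use Eq. (6) for $\epsilon\le\epsilon_0$, and only $\|G\|\prec1$ otherwise.

*Martingale bound.* The matrix Freedman inequality [14] concerns an $N\times N$ martingale that starts at zero, has jumps of norm at most $R$, and has both predictable quadratic variations bounded in norm by $v^2$. Its norm ever exceeds $u$ with probability at most $2N\exp[-u^2/(2v^2+2Ru/3)]$. The inequality passes to our finite-rate process by refining a time grid.

**Lemma 5.** *Let $Y_{mn}(t)$ be predictable matrices of size at most $N$. Suppose that, on a subinterval of $[0,t_*]$ and for a deterministic $v$,*

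$$
\Big\|\sum\Lambda_{mn}Y_{mn}Y_{mn}^T\Big\|+\Big\|\sum\Lambda_{mn}Y_{mn}^TY_{mn}\Big\|+N^{-1}\max\|Y_{mn}\|^2\prec v^2 .
$$

*Then, uniformly on this interval,*

$$
\Big\|\sum_{\rm jumps}hY_{mn}\Big\|\prec v,\qquad \Big\|\sum_{\rm jumps}h^2Y_{mn}-\int\sum\Lambda_{mn}Y_{mn}\,dt\Big\|\prec N^{-1/2}v .
$$

*Proof.* Since $|h|\prec N^{-1/2}$, Freedman's inequality bounds both compensated sums. The first sum has drift $\sum\Omega_{mn}Y_{mn}$, where $\Omega_{mn}=1_{\{\tau_{mn}\ge t\}}\mathbb E_xh$. From $h=x+xhG_{nm}$ we get $|\Omega_{mn}|\lesssim\Lambda_{mn}(|G_{nm}|+N^{-1})$. The Cauchy–Schwarz inequality and Eq. (26) give

$$
\Big\|\sum\Omega_{mn}Y_{mn}\Big\|^2\le\Big(\sum_{\Lambda_{mn}>0}\frac{\Omega_{mn}^2}{\Lambda_{mn}}\Big)\Big\|\sum\Lambda_{mn}Y_{mn}Y_{mn}^T\Big\|\prec v^2 .\qquad\blacksquare
$$

While $\epsilon\ge\epsilon_0$, take $Y_{mn}=(u^Tg)(\tilde g^Tu')$ for deterministic unit vectors $u,u'$. The lemma gives $|u^T(G-1)u'|\prec N^{-1/2}$, which completes the proof of Lemma 1. ∎

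### C. Proof of Lemma 2

For $\epsilon\ge\epsilon_0$ the claim follows from Eq. (9). We may therefore start at the time $t_0$ at which $\epsilon=\epsilon_0$, and use Eq. (7) thereafter. Put $k=\|PKP^T\|$. We write $\preceq$ for the semidefinite order, which is preserved by entrywise multiplication with a positive semidefinite matrix.

With $f=\Sigma e_n$, a jump changes $\Sigma$ by $hJ+h^2J'$, where

$$
J=gf^T+fg^T,\qquad J'=\Sigma_{nn}\,gg^T .
$$

Hence $\Delta K=2h\,\Sigma\circ J+\mathcal R$, with

$$
\mathcal R=h^2\left(2\Sigma\circ J'+J^{\circ2}\right)+2h^3J\circ J'+h^4(J')^{\circ2},
$$

$$
J^{\circ2}=Le_m(Ke_n)^T+Ke_n(Le_m)^T+2(g\circ f)(g\circ f)^T .
$$

*Linear term.* We have $\Sigma\circ J=D_g\Sigma D_f+D_f\Sigma D_g$. Equation (7) gives $\max_{i,j}(\Lambda K)_{ij}\prec\psi_3^2$. Since $\sum_mgg^T=\Sigma$ and $\sum_nff^T=\Sigma^2$,

$$
\sum\Lambda_{mn}D_g\Sigma D_f^2\Sigma D_g\preceq O_\prec(\psi_3^2)\,\Sigma\circ\Sigma^2\preceq O_\prec(\psi_6^2)\,K,
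$$

$$
\sum\Lambda_{mn}D_f\Sigma D_g^2\Sigma D_f\preceq O_\prec(N^{-1})\,\Sigma^2\circ\Sigma^2\preceq O_\prec(\psi_6^2)\,K .
$$

Also $N^{-1/2}\|\Sigma\circ J\|\prec\psi_1\epsilon^{-3}$. For $Y_{mn}=P(\Sigma\circ J)P^T$, the expression in the hypothesis of Lemma 5 is therefore $O_\prec(\kappa k+\kappa^2)$.

*Fluctuation of the remainder.* We have $\|Le_m\|\prec1$. Each of $\|Ke_n\|$, $\|g\circ f\|^2$, and $\|\Sigma\circ J'\|$ is $O_\prec(\epsilon^{-3})$. Thus $\|\mathcal R\|\prec N^{-1}\epsilon^{-3}$. Jumps occur at total rate $O(N^2\epsilon)$, so the quadratic variation of the compensated remainder grows at rate $O_\prec(\epsilon^{-5})$, which is $O_\prec(\kappa^2)$.

*Drift of the remainder.* There are four contributions.

(i) Put $\lambda=r^2e^{-t}/\epsilon=-\dot\epsilon/\epsilon$. Equations (7) and (25) give $\sum_n\Lambda_{mn}\Sigma_{nn}=\lambda+O_\prec(\psi_2)$. Therefore

$$
2\sum\Lambda_{mn}\,\Sigma\circ J'\preceq\left[2\lambda+O_\prec(\psi_2)\right]K .
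$$

(ii) The first two terms of $J^{\circ2}$ contribute $L\Lambda K$ and its transpose. Applying Eq. (7) to the columns of $S$ gives $\|ES\|\prec\psi_4$. Hence

$$
\|PL\Lambda\|\le e^{-t}\|P(A^{-1}+E)S\|+\|PL\Xi\|\prec\epsilon+\psi_2 .
$$

Since $\|KP^T\|\le\sqrt{\|K\|k}\prec\epsilon^{-2}\sqrt k$, we obtain $\|PL\Lambda KP^T\|\prec\sqrt{\kappa k}$.

(iii) In $\sum\Lambda_{mn}(g\circ f)(g\circ f)^T$, split $\Lambda=e^{-t}S+\Xi$. The first part is at most $O(\epsilon/N)\,\Sigma\circ\Sigma^2\preceq O_\prec(\psi_2^2)K$. The second part has entries

$$
\sum_{m,n}G_{im}G_{jm}\,\Xi_{mn}\,\Sigma_{in}\Sigma_{jn}.
$$

For $i\ne j$, the vectors multiplying $\Xi$ have norms $O_\prec(\psi_2)$ and $O_\prec(\psi_4\epsilon^{-2})$. For $i=j$, their norms are $O_\prec(1)$ and $O_\prec(\epsilon^{-3})$. By Eq. (25), the absolute row sums are $O_\prec(\epsilon^{-3/2}\psi_6+\epsilon^{-3})$. This symmetric matrix thus has norm $O_\prec(\kappa)$.

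(iv) We have $\sum\Lambda_{mn}\lesssim N\epsilon$, and Eq. (26) gives

$$
\sum\Lambda_{mn}\|g\circ f\|^2=\operatorname{tr}(L\Lambda K)\prec\epsilon^{-4}.
$$

Since $\|J\circ J'\|\prec\epsilon^{-1}\|g\circ f\|$, the Cauchy–Schwarz inequality bounds the cubic drift by $O_\prec(\epsilon^{-5/2})$. Since $\|(J')^{\circ2}\|\prec\epsilon^{-2}$, the quartic drift is $O_\prec(\epsilon^{-1})$.

*Integration.* Multiply $PKP^T$ by $\omega_t=\epsilon_t^2e^{-t/t_*}$. The derivative $\dot\omega=-(2\lambda+1/t_*)\omega$ absorbs the multiples of $K$ in (i) and (iii), because $\psi_2\le N^{-\delta}$.

Suppose that $k\prec\chi\kappa$ at all times, for a deterministic $\chi\ge1$. The function $\epsilon^2\kappa=\epsilon^{-1}+\psi_4^2$ increases with time. Lemma 5, Freedman's inequality, and (i)–(iv) therefore give

$$
0\preceq\omega_tPK_tP^T\preceq\omega_{t_0}PK_{t_0}P^T+O_\prec\!\left(\sqrt\chi\,\epsilon_t^2\kappa_t\right).
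$$

The initial term is $O_\prec(1)$, so $k\prec\sqrt\chi\,\kappa$. This again holds at all times by the grid argument. Equation (9) allows us to start with $\chi=N$. Any fixed number of iterations is permitted, which proves $k\prec\kappa$.

Finally, $D_p^{-1/2}X^TD_p^{1/2}$ also satisfies (A1) and (A2). If $p^Tu=0$, the vector $Np\circ u$ sums to zero. The bound just proved, applied to this matrix and vector, gives

$$
u^TK'u\lesssim N^2u^T(G^TD_pG)^{\circ2}u\prec\kappa\|u\|^2 .
$$

This is the estimate for $P^TK'P$. ∎

### D. Proof of Lemma 3

Consider $F=AEA=ALA-A$, which vanishes at $t=0$. A jump changes $L$ by

$$
\Delta L=2h\,D_gGD_{\tilde g}+h^2Le_me_n^TL .
$$

*Linear term.* For $Y_{mn}=AD_gGD_{\tilde g}A$, Eq. (26) gives

$$
\sum\Lambda_{mn}Y_{mn}Y_{mn}^T\preceq O_\prec(N^{-1})\,AKA^T,\qquad \sum\Lambda_{mn}Y_{mn}^TY_{mn}\preceq O_\prec(N^{-1})\,A^TK'A .
$$

Write $A=AP+\epsilon\Pi$. Since $\kappa\lesssim\epsilon^{-3}$ in the present range, Lemma 2 and Eq. (9) bound both right-hand sides by $O_\prec(\psi_3^2)$. Also $N^{-1/2}\|Y_{mn}\|\prec\psi_2$. By Lemma 5, the linear terms contribute $O_\prec(\psi_3)$ to $F$.

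*Quadratic term.* For $Y_{mn}=ALe_me_n^TLA$, the hypothesis of Lemma 5 holds with $v=\epsilon^{-1/2}$, because $\epsilon\|L\|^2\prec\epsilon^{-1}$. These jumps may thus be replaced by their drift $AL\Lambda LA$, at a cost $O_\prec(\psi_1)$.

*Cancellation.* Using $\dot A=-e^{-t}S$, the remaining drift of $F$ is

$$
AL\Lambda LA-e^{-t}(SLA+ALS-S)=e^{-t}(AE)S(EA)+AL\Xi LA .
$$

The last term is $O_\prec(\epsilon^{-2}\cdot\epsilon\psi_1)=O_\prec(\psi_3)$.

For $\epsilon\le\epsilon_0$, Eq. (7) gives $\|E\Pi\|+\|\Pi E\|\prec\psi_4$. Since $A^{-1}P$ is bounded, it follows that $\|AE\|+\|EA\|\prec\|F\|+\psi_4$. For $\epsilon\ge\epsilon_0$, the same holds because $A^{-1}$ is bounded. The first drift term is therefore $O_\prec(\|F\|^2+\psi_3^2)$.

Let $\theta\le N^{-3\delta/2}$ be the final value of $\psi_3$, and stop when $\|F\|$ first exceeds $\sqrt\theta$. Up to and including this time, the estimates above give $\|F\|\prec\theta$. With overwhelming probability the process therefore never stops, and $\|F\|\prec\psi_3$ at the final time.

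This proves the lemma for $\epsilon\ge\epsilon_0$. For smaller $\epsilon$,

$$
\|TET\|\lesssim\|F\|+\sqrt\epsilon\,(\|E\Pi\|+\|\Pi E\|)\prec\psi_3 .\qquad\blacksquare
$$

### E. Proof of Lemma 4

*Variance.* Condition on the rows outside $I$. The quadratic forms for different $i\in I$ are then independent. By Eq. (5), the diagonal part of $x_i^T\Gamma x_i$ differs from its mean by $O_\prec(N^{-1/2})=O_\prec(\epsilon\sigma)$. The off-diagonal part has variance

$$
\sigma_i^2=2\sum_{j\ne l}S_{ij}S_{il}\Gamma_{jl}^2 .
$$

Let $u^T$ be row $i$ of $S$. The triangle inequality gives $\sigma_i=\epsilon\sqrt{2u^TKu}+O_\prec(N^{-c}\sigma)$. The vector $u-r^2\mathbf 1/N$ sums to zero and has norm $O(N^{-1/2})$. By Lemma 2,

$$
\sqrt{u^TKu}=r^2\|\Sigma\|_F/N+O_\prec\!\left(\sqrt{\kappa/N}\right).
$$

Equation (8) now yields $\sigma_i=\sigma[1+O_\prec(N^{-c})]$. Moreover, $\|\Gamma\|/(N\sigma)\prec\psi_2+N^{-c}$.

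*Gaussian coupling.* After division by $\sigma_i$, the off-diagonal part has the form $\xi^TQ\xi$. The $\xi_j$ are independent, centered, and of unit variance, with bounded moments. The symmetric matrix $Q$ has zero diagonal, $2\|Q\|_F^2=1$, and $\|Q\|\le N^{-c}$ with overwhelming probability.

Let $Q_-$ be the strictly lower triangular part of $Q$. Dyadic splitting writes it as a sum of $\lceil\log_2N\rceil$ direct sums of submatrices of $Q$. Hence $\|Q_-\|\le\lceil\log_2N\rceil\|Q\|$.

With $b=2Q_-\xi$, the sum $\xi^TQ\xi=\sum_j\xi_jb_j$ is a martingale. By Eq. (5), its predictable variation is

$$
\sum_jb_j^2=4\|Q_-\|_F^2+O_\prec(\|Q_-^TQ_-\|_F)=1+O_\prec(\|Q\|).
$$

The Skorokhod representation [15, Theorem A.1] realizes this martingale as a Brownian motion evaluated at the partial sums of times $\tau_j$. Given the past, $\tau_j$ has mean $b_j^2$ and $k$th moment $O(|b_j|^{2k})$ for every fixed $k$. Burkholder's inequality bounds every $L^k$ norm of $\sum_j(\tau_j-b_j^2)$ by a constant times

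$$
\Big(\sum_j\|Qe_j\|^4\Big)^{1/2}\le\|Q\| .
$$

Thus $\sum_j\tau_j=1+O_\prec(N^{-c})$. By the Gaussian tail of Brownian increments, $\xi^TQ\xi$ differs from the value of the Brownian motion at time one by $O_\prec(N^{-c/2})$.

Call this value $Z_i$, and carry out the construction independently for each $i\in I$. On the exceptional event, choose arbitrary independent standard Gaussians. The conditional law of the $Z_i$ is then always the standard product Gaussian, and so is their unconditional law. ∎
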